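# The Optimal Risk of Efficient Multi-Labeled Complementary Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *multi-labeled complementary label learning* (MLCLL), each training instance comes with one irrelevant label, and its number of relevant labels is unknown. We determine how well a linear classifier can be learned efficiently from such data, with no margin or distributional assumption. For every loss, every family of possible label sets and every regular annotator, we define a number $V$ by finitely many linear programs. A polynomial-time statistical query algorithm attains risk $V+\varepsilon$, even when no unbiased risk estimator exists. No efficient statistical query algorithm attains $V-\varepsilon$, although polynomially many examples determine the classifier. In particular, all relevant labels are efficiently recoverable exactly when no row of the transition matrix is a mixture of the others. We also give cryptographic versions of the lower bound, closed forms for standard criteria, and a proof that a second independent complementary label removes the gap.

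## 1 Introduction

*Multi-label learning* (MLL) predicts the set of labels relevant to an instance. Listing this set is expensive, whereas naming one absent label is easy. Gao *et al.* [2023] therefore studied MLCLL and derived an unbiased risk estimator for it. They identified the central difficulty: the number of relevant labels is unknown and varies between instances.

Their estimator assumes that, given the instance and its complementary label, the relevant set is uniform over all nonempty sets that remain possible. With $K>2$ labels, this forces every label to have conditional probability at most $2^{K-2}/(2^{K-1}-1)\le 2/3$. Problems in which the instance determines its labels are thus excluded. This paper asks what can be learned efficiently in those problems.

An example shows the obstacle. If an image contains only "cloud", a uniform annotator names every other label equally often. The same frequencies arise from images that contain "cloud" and one random further object. So one label set can be *imitated* by a mixture of larger ones. We prove that imitation is the only obstacle to efficient learning, and we compute its exact cost. Our contributions are as follows:

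- We give a polynomial-time algorithm for linear MLCLL whose risk approaches an explicit value $V$. It covers every loss and a broad class of biased annotators.
- We prove that $V$ is optimal for statistical query algorithms, a class that includes ours. Conditional lower bounds cover arbitrary algorithms.
- We characterize efficient exact recovery and evaluate $V$ for standard criteria. With a uniform annotator and between $1$ and $s$ relevant labels, the optimal *one error* is $0$, but the optimal *ranking loss* is $(s-1)/(2s)$.

Section 2 discusses earlier work. Sections 3 and 4 present the algorithm and the lower bounds. Section 5 derives their consequences, and Section 6 concludes.

## 2 Related Work

Complementary labels were introduced for multi-class learning, with unbiased estimators [Ishida *et al.*, 2017; 2019] and later with biased annotators [Yu *et al.*, 2018]. Work on MLCLL after Gao *et al.* [2023] includes corrected transition matrices [Gao *et al.*, 2024], multiple complementary labels [Gao *et al.*, 2025] and Bayes-consistent ranking losses [Zhu *et al.*, 2025]. Wang *et al.* [2026] prove consistency when each irrelevant label is reported at its own constant rate. That condition fails for a single uniform complementary label when the number of relevant labels varies.

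Exchanging relevant and irrelevant labels gives learning from one positive label [Cole *et al.*, 2021], so our results apply there too. Cohen *et al.* [2024] and Hanneke *et al.* [2026] study the statistical learnability of that setting.

Halfspaces are efficiently learnable under random classification noise [Blum *et al.*, 1998]. Under Massart noise they are learnable up to the noise rate [Diakonikolas *et al.*, 2019; 2021], which does not give exact recovery. From the latter two papers we borrow the idea of normalizing the data and removing one region at a time. Our rescaling is a variant of that of Dunagan and Vempala [2004]. Our outer loop resembles correlation boosting [Kalai, 2007] and multicalibration [Hébert-Johnson *et al.*, 2018].

The closest lower bound is due to Diakonikolas *et al.* [2025]. They prove statistical query hardness of noisy multi-class linear classification for noise matrices in which one row is a mixture of the others. Theorem 3 adapts their idea of slightly shifted lattices with a common tail. Reductions from lattice problems to noisy halfspaces appear in Diakonikolas *et al.* [2022] and Tiegel [2023].

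Compared with these works, the main new ingredient is an algorithm that meets the mixture obstruction exactly. It applies to singular transition matrices, where loss correction is unavailable.

## 3 The Proposed Approach

We set up the problem (Sec. 3.1), show how to confirm relevant labels (Sec. 3.2), and turn confirmed labels into predictions (Sec. 3.3).

### 3.1 Preliminaries

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and let $\mathcal F$ be a nonempty family of proper subsets of $\mathcal Y$. The feature space $\mathcal X$ consists of the vectors in $\mathbb Q^d$ with $b$-bit coordinates and last coordinate $1$. The distribution of $x\in\mathcal X$ is arbitrary and unknown.

**Assumption 1** (Linear labels). *For some unknown $w_1,\dots,w_K$, the relevant set is $Y(x)=\{j:w_j\cdot x>0\}$, and $Y(x)\in\mathcal F$ almost surely.*

An annotator is given by a distribution $T_Y$ on $\mathcal Y$ for every $Y\subsetneq\mathcal Y$. The learner sees independent examples $(x,\bar y)$ with $\bar y\sim T_{Y(x)}$.

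**Assumption 2** (Regular annotator). *There is $\sigma>0$ such that, for every $Y\subsetneq\mathcal Y$,*

- *$T_Y(j)=0$ for $j\in Y$, and $T_Y(j)\ge\sigma$ for $j\notin Y$;*
- *$T_Y(j)\ge T_S(j)+\sigma$ whenever $S\subsetneq Y$ and $j\notin Y$.*

In words, a label is named more often when it has fewer competitors. This is the strict form of the regularity axiom of Block and Marschak [1960]. The uniform annotator satisfies it with $\sigma=K^{-2}$.

Assumption 2 also covers any annotator who scans the labels in random order and reports the first irrelevant one, provided every order has positive probability. Indeed, an order that yields $j\notin Y$ under $S$ also yields $j$ under $Y$. An order starting with $i\in Y\setminus S$ and then $j$ yields $j$ only under $Y$.

A loss is a function $\ell(a,Y)\in[0,1]$, where the prediction $a$ ranges over a finite set, such as all label sets or all rankings. We take $T$ and $\ell$ to be rational. The risk of a possibly randomized predictor $f$ is $R(f)=\mathbb E\,\ell(f(x),Y(x))$.

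A *statistical query* (SQ) algorithm accesses the data only through expectations of $[-1,1]$-valued functions, each returned within a chosen tolerance [Kearns, 1998]. "Polynomial time" includes inverse-polynomial tolerance. By Hoeffding's inequality, such an algorithm can be run on polynomially many examples.

There is no statistical obstacle in this model. Set $T_{\mathcal Y}=0$ and minimize the empirical mean of $\|T_{f(x)}-e_{\bar y}\|^2$ over linear classifiers $f$. The expected excess loss is
$$\mathbb E\|T_{f(x)}-T_{Y(x)}\|^2\ge\sigma^2\Pr[f(x)\ne Y(x)].$$
By VC uniform convergence, $\mathrm{poly}(d,K,1/\sigma,1/\varepsilon)$ examples therefore give error $\varepsilon$. The following quantity describes the computational limit.

**Definition 1.** For $S\in\mathcal F$, let $\Pi(S)$ be the set of distributions $\mu$ on $\mathcal F$ that *imitate* $S$, meaning $\sum_Y\mu(Y)T_Y=T_S$. Define
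$$V=\max_{S\in\mathcal F}\ \max_{\mu\in\Pi(S)}\ \min_a\ \mathbb E_{Y\sim\mu}\,\ell(a,Y).\tag{1}$$

Two mixtures that imitate each other can already rule out an unbiased estimator. Eq. (1) charges only for mixtures that imitate a *single* member of $\mathcal F$.

### 3.2 Confirming Relevant Labels

The learner maintains a set $S(x)$ of labels confirmed to be relevant. We write $o$ for the observation attached to $x$. It contains $\bar y$, and its law depends only on $Y(x)$.

**Definition 2.** A *test* for label $j$ is an efficiently computable function $\psi(S,o)\in[-1,1]$ that vanishes when $j\in S$. Let $\bar\psi(S,Y)$ be its mean when the relevant set is $Y$. The test is a *probe* if, whenever $S\subseteq Y\in\mathcal F$,
$$\bar\psi(S,Y)\ge0\ \text{ if } j\in Y,\qquad \bar\psi(S,Y)\le0\ \text{ if } j\notin Y.$$

A probe with positive mean shows that label $j$ is still missing somewhere. The next lemma locates a region where it is missing.

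**Lemma 1.** *Let $\tau,\xi\in(0,1]$ and $\zeta=\tau^2\sigma/(10^4d)$. There is an SQ procedure* Confirm *that takes a map $S(\cdot)$ and a test $\psi$ for $j$, and runs in time polynomial in $d,b,1/\sigma,1/\tau,1/\xi$ and the cost of evaluating its inputs. It either fails or returns an efficiently decidable set $C\subseteq\{x:j\notin S(x)\}$ with*
$$\Pr[C]\ge\zeta,\qquad \Pr[x\in C,\ j\notin Y(x)]\le\xi.$$
*It does not fail if $\psi$ is a probe, $\mathbb E\,\psi(S(x),o)\ge\tau$, and $\Pr[S(x)\not\subseteq Y(x)]\le\zeta$.*

The proof is in Appendix A.

> **Algorithm 1: Label confirmation**
>
> **Input:** a list of tests, and $\tau,\xi\in(0,1]$.
>
> 1. Set $S(x)=\emptyset$ for all $x$.
> 2. Run Confirm on each test, with $\xi'=\zeta\min(\xi,\zeta)/K$ in place of $\xi$.
> 3. If some call returns a set $C$ for a label $j$, add $j$ to $S(x)$ for $x\in C$ and go to step 2. Otherwise output $S(\cdot)$.

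**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 runs in time polynomial in $d,b,K,1/\sigma,1/\tau,1/\xi$ and the number of tests. Its output satisfies $\Pr[S(x)\not\subseteq Y(x)]\le\xi$, and $\mathbb E\,\psi(S(x),o)<\tau$ for every probe in the list.*

*Proof.* Each update raises $\mathbb E|S(x)|$ by at least $\zeta$, so there are at most $K/\zeta$ updates. Hence $\Pr[S(x)\not\subseteq Y(x)]\le\min(\xi,\zeta)$ throughout. At termination every call has failed, so Lemma 1 bounds the mean of every probe. To evaluate $S(x)$, replay the updates. □

### 3.3 Attaining the Optimal Risk

Fix $S\in\mathcal F$. Linear programming duality for the inner problem of Eq. (1) gives a distribution $\alpha_S$ over predictions and a vector $c_S$ such that
$$\mathbb E_{a\sim\alpha_S}\ell(a,Y)\le V+\sum_{j\notin S}c_{S,j}\big(T_S(j)-T_Y(j)\big)\quad\text{whenever } S\subseteq Y\in\mathcal F.\tag{2}$$
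The differences in the sum add up to zero, so we may shift $c_S$ to be nonnegative. Let $\Lambda\ge2/\sigma$ bound all $c_{S,j}$. For $S\notin\mathcal F$, choose $\alpha_S$ arbitrarily. For $j\notin S$, define
$$\psi_j(S,\bar y)=\begin{cases}\dfrac{c_{S,j}}{\Lambda}\big(T_S(j)-\mathbf 1[\bar y=j]\big),&S\in\mathcal F,\\[3mm]\dfrac1{\sigma\Lambda}\big(T_S(j)+\sigma-\mathbf 1[\bar y=j]\big),&S\notin\mathcal F.\end{cases}\tag{3}$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\varepsilon\in(0,1]$. Run Algorithm 1 on $\psi_1,\dots,\psi_K$ with $\tau=\xi=\varepsilon/(3\Lambda K)$, and predict $f(x)\sim\alpha_{S(x)}$. Then*
$$R(f)\le V+\varepsilon.$$
*For fixed $(\mathcal F,T,\ell)$, the time is $\mathrm{poly}(d,b,1/\varepsilon)$. For growing $K$, it is $\mathrm{poly}(d,b,K,\Lambda,1/\varepsilon)$, given efficient access to $T$, $c$, $\alpha$ and membership in $\mathcal F$.*

The proof is in Appendix B. The second case of Eq. (3) explains why $V$ involves only members of $\mathcal F$. If the confirmed set is not a possible label set, regularity makes the sum of the probes strictly positive, and learning continues.

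## 4 Matching Lower Bounds

The lower bounds do not need regularity. They hold for any channel $Y\mapsto T_Y$ with finitely many observations, with $V$ still given by Eq. (1).

**Theorem 3.** *Fix $(\mathcal F,T,\ell)$ and $\varepsilon>0$. Suppose an SQ algorithm attains risk at most $V-\varepsilon$, with probability at least $2/3$, on every problem satisfying Assumption 1 with $b\le d$. Then its number of queries or its inverse tolerance is at least $2^{(\log d)^{2-o(1)}}$.*

The proof is in Appendix C. Theorems 2 and 3 give our main result: **for every regular annotator, the optimal worst-case risk of polynomial-time SQ learning is exactly $V$.** This statement is unconditional.

The instances behind Theorem 3 have modular structure that other algorithms may exploit. We therefore also give a reduction from homogeneous continuous LWE [Bruna *et al.*, 2021].

For a unit vector $w\in\mathbb R^n$, let $H_w$ be the law of $tw+z_\perp$. Here $z_\perp\sim N(0,I-ww^\top)$, and independently
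$$t\sim N\Big(\frac{\sqrt{2\pi}\,\gamma k}{\gamma^2+\beta^2},\ \frac{\beta^2}{\gamma^2+\beta^2}\Big),\qquad \Pr[k]\propto e^{-\pi k^2/(\gamma^2+\beta^2)}\quad(k\in\mathbb Z).$$
The task is to distinguish samples of $H_w$, for a uniformly random $w$, from samples of $N(0,I)$ with constant advantage. Consider two hypotheses.

- **(H1)** For $\gamma=2\sqrt n$ and every inverse-polynomial $\beta$, no polynomial-time algorithm succeeds.
- **(H2)** For $\gamma=n^{1/10}$ and $\beta=2^{-n^{3/20}}$, no algorithm succeeds in time $2^{n^{1/8}}$.

Bruna *et al.* derive (H1) from the quantum hardness of approximating GapSVP within polynomial factors. (H2) is a conjecture that we do not know how to derive from worst-case lattice problems.

**Theorem 4.** *Fix $(\mathcal F,T,\ell)$. Under (H1), if $V>0$, no algorithm attains risk $\varepsilon$ in time $\mathrm{poly}(d,b,1/\varepsilon)$. Under (H2), no polynomial-time algorithm attains risk $V-\varepsilon$ for any fixed $\varepsilon>0$.*

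The proof is in Appendix D.

## 5 Consequences for Evaluation Criteria

The corollaries in this section are proved in Appendix E.

### 5.1 Exact Recovery

**Corollary 1.** *Fix $\mathcal F$ and a regular annotator. If no row $T_S$, $S\in\mathcal F$, is a convex combination of the other rows indexed by $\mathcal F$, then $\Pr[f(x)\ne Y(x)]\le\varepsilon$ is attainable in time $\mathrm{poly}(d,b,1/\varepsilon)$. Otherwise no SQ algorithm achieves this, and under (H1) no algorithm does.*

The condition holds whenever no member of $\mathcal F$ contains another. For example, take $K=6$, the uniform annotator, and the five label sets whose complements are
$$\{1,2\},\ \{3,4\},\ \{5,6\},\ \{1,3,5\},\ \{2,4,6\}.$$
Uniform mixtures of the first three and of the last two both produce a uniform $\bar y$. Yet predicting $\emptyset$ has Hamming loss $2/3$ under the first mixture and $1/2$ under the second. So no corrected loss is unbiased for the Hamming loss, while exact recovery takes polynomial time.

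### 5.2 An Unknown Number of Relevant Labels

**Corollary 2.** *Let the annotator be uniform and $\mathcal F=\{Y:r\le|Y|\le s\}$, where $1\le r\le s<K$. Then $V$ is given by Table 1, and the time in Theorem 2 is also polynomial in $K$. The optimal values are unchanged if each instance receives a uniform set of $m$ distinct complementary labels, for any $1\le m\le K-s$.*

Table 1: Optimal worst-case risks. Coverage is (position of the last relevant label $-\,1$)$/K$.

| Criterion | Efficient learning ($V$) | Unlimited computation |
|---|---|---|
| One error | $0$ | $0$ |
| Hamming loss | $\frac1K\min\{s-r,\frac{K-r}2\}$ | $0$ |
| Ranking loss | $\frac{s-r}{2s}$ | $0$ |
| Coverage | $\frac1K\big(K-1-\frac{K-s}{s-r+1}\big)$ | $\frac{s-1}K$ |
| Subset 0-1 loss | $1-1\big/\sum_{i=0}^{s-r}\binom{K-r}{i}$ | $0$ |

Thus an efficient learner can find $r$ relevant labels, and in the worst case it must guess the rest.

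### 5.3 A Second Annotation

Distinct complementary labels do not improve Table 1. Independent ones do, because repeats carry information.

**Corollary 3.** *Suppose each instance receives two independent complementary labels from a known regular annotator. For every $\mathcal F$, error $\Pr[f(x)\ne Y(x)]\le\varepsilon$ is attainable in time $\mathrm{poly}(d,b,K,1/\sigma,1/\varepsilon)$.*

## 6 Conclusion

For linear classifiers and regular annotators, the unknown number of relevant labels is a computational obstacle, and Eq. (1) gives its exact cost. The results concern worst-case distributions and deterministic label sets, and we have not optimized the polynomials.

Extending Theorem 2 to all channels would require a further breakthrough. For the channel that reveals only whether labels $1$ and $2$ are both relevant, predicting that bit has $V=0$. This is the problem of learning an intersection of two halfspaces, for which the best published running time we know is $2^{O(\sqrt d)}$ [Alman *et al.*, 2026; Lu, 2026].

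## References

- J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
- H. Block, J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, 1960.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.
- L. Cohen, Y. Mansour, S. Moran, H. Shao. Probably approximately precision and recall learning. Preprint, 2024.
- E. Cole *et al.* Multi-label learning from single positive labels. *CVPR*, 2021.
- I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.
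- I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.
- I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.
- I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.
- J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *STOC*, 2004.
- Y. Gao, M. Xu, M.-L. Zhang. Unbiased risk estimator to multi-labeled complementary label learning. *IJCAI*, 2023.
- Y. Gao, M. Xu, M.-L. Zhang. Complementary to multiple labels: A correlation-aware correction approach. *IEEE TPAMI*, 2024.
- Y. Gao *et al.* Multi-label learning with multiple complementary labels. *IEEE TPAMI*, 2025.
- S. Hanneke, F. Mansouri, A. Pour, A. Shaeiri, K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.
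- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- T. Ishida, G. Niu, W. Hu, M. Sugiyama. Learning from complementary labels. *NeurIPS*, 2017.
- T. Ishida, G. Niu, A. Menon, M. Sugiyama. Complementary-label learning for arbitrary losses and models. *ICML*, 2019.
- A. Kalai. Learning nested halfspaces and uphill decision trees. *COLT*, 2007.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- S. Lu. Learning intersections of two halfspaces. arXiv:2612.19653, 2026.
- S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.
- W. Wang, T. Ma, M.-K. Xie, G. Niu, M. Sugiyama. Rethinking consistent multi-label classification under inexact supervision. *ICLR*, 2026.
- X. Yu, T. Liu, M. Gong, D. Tao. Learning with biased complementary labels. *ECCV*, 2018.
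- J.-Y. Zhu, Y. Gao, M. Xu, M.-L. Zhang. ComRank: Ranking loss for multi-label complementary label learning. *NeurIPS*, 2025.

## A The Proof of Lemma 1

Let $y(x)=1$ if $j\in Y(x)$, and $y(x)=-1$ otherwise. Since $\mathcal X$ is finite and has a constant coordinate, the system $y(x)\,w\cdot x\ge1$, $x\in\mathcal X$, is feasible. By Cramer's rule it has a solution $w$ with $\|w\|\le2^{\mathrm{poly}(d,b)}$.

Call the input *valid* if it meets the three conditions in the last sentence of the lemma. Put
$$B=\mathbf 1[\bar y=j],\qquad g=\psi(S(x),o)+\frac\tau2\Big(\frac\sigma2-B\Big),$$
so that $|g|\le2$. The procedure maintains a set $A$, initially $\{x:j\notin S(x)\}$. For valid input,
$$\mathbb E[g\mathbf 1_A]\ge\frac\tau2,\qquad y(x)\,\mathbb E[g\mid x]\ge\frac{\tau\sigma}4\ \text{ outside a set of probability at most }\zeta.\tag{4}$$

Updates of $A$ will only increase $\mathbb E[g\mathbf 1_A]$, so valid input always has $\Pr[A]\ge\tau/4$. The procedure fails if an estimate of $\Pr[A]$ within $\tau/16$ is below $3\tau/16$. Otherwise it can estimate expectations conditional on $A$, and it performs the following steps.

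**Step 1: Rescaling.** For an invertible matrix $M$, write
$$u(x)=\frac{Mx}{\|Mx\|},\qquad z=\frac{M^{-\top}w}{\|M^{-\top}w\|},\qquad \Sigma=\mathbb E[uu^\top\mid A].$$
Then $z\cdot u(x)$ has sign $y(x)$. Call $M$ *good* if $z^\top\Sigma z\ge1/(12d)$. We construct a polynomial-length list that contains a good matrix.

Start with $M=I$ and let $\kappa=1/(6d)$. Use queries to obtain a rational symmetric $\hat\Sigma$ with $\Sigma\preceq\hat\Sigma\preceq\Sigma+\frac\kappa2I$. The next matrix in the list is $GM$, where
$$G=I+N,\qquad N=\kappa(\hat\Sigma+\kappa I)^{-1}.$$
Since $0\preceq N\preceq I$,
$$\mathbb E[\|Gu\|^2\mid A]\le1+3\operatorname{tr}(N\Sigma)\le1+3\kappa d=\tfrac32.$$
For $\lambda\ge0$ we have $\big(\frac{\lambda+1}{\lambda+2}\big)^2\le\frac{1+\lambda}4$. Apply this to the eigenvalues of $\hat\Sigma/\kappa$. If $M$ is not good, then $z^\top\hat\Sigma z\le\kappa$, and so
$$\|G^{-1}z\|^2\le\tfrac14\big(1+z^\top\hat\Sigma z/\kappa\big)\le\tfrac12.$$

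The update divides $(z\cdot u)^2$ by $\|G^{-1}z\|^2\|Gu\|^2$. By Jensen's inequality, it raises $\mathbb E[\log(z\cdot u)^2\mid A]$ by at least $\log(4/3)$ whenever $M$ is not good. This potential starts above $-\mathrm{poly}(d,b)$ and never exceeds $0$. Hence one of the first $\mathrm{poly}(d,b)$ matrices is good.

**Step 2: Finding a direction.** Let $\Gamma=2/(\zeta\sigma\xi)$ and $H=\Gamma+3$. For each matrix in the list, define
$$h(v)=\mathbb E\big[\mathbf 1_A\,(g-\Gamma B\,\mathbf 1[v\cdot u>0])\,u\big].$$
Let $\hat h(v)$ be an estimate within $\zeta$ in norm, so $\|\hat h(v)\|\le H$. Starting from $v_0=0$, iterate $v_{i+1}=v_i+\hat h(v_i)$. Stop when
$$v_i\cdot\hat h(v_i)>24\zeta\|v_i\|.$$
Allow $(H/\zeta)^2$ iterations per matrix, and fail if no run stops.

We show that a run stops when the input is valid and $M$ is good. Almost surely, $B=1$ implies $z\cdot u<0$. Using Eq. (4) and $|z\cdot u|\ge(z\cdot u)^2$, every $v$ therefore satisfies
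$$z\cdot h(v)\ge\mathbb E[\mathbf 1_A\,g\,z\cdot u]\ge\frac{\tau\sigma}4\cdot\frac\tau4\cdot\frac1{12d}-3\zeta\ge49\zeta.$$
With $a=48\zeta$, this gives $\|v_i\|\ge z\cdot v_i\ge ai$.

Before stopping, $\|v_{i+1}\|^2\le\|v_i\|^2+a\|v_i\|+H^2$. So a step increases the norm by at most $3a/4$ whenever $\|v_i\|\ge2H^2/a$. It follows that
$$ai\le\|v_i\|\le2H^2/a+H+3ai/4.$$
Hence $i\le12H^2/a^2$, which is within the allowance.

For any input and any run that stops, put $\varphi=v_i\cdot u/\|v_i\|\in[-1,1]$ and $\varphi_\pm=\max(\pm\varphi,0)$. The stopping rule gives $\mathbb E[\mathbf 1_Ag\varphi]-\Gamma\,\mathbb E[\mathbf 1_AB\varphi_+]\ge23\zeta$. Thus
$$\mathbb E[\mathbf 1_Ag\varphi]\ge23\zeta,\qquad \mathbb E[\mathbf 1_AB\varphi_+]\le2/\Gamma.\tag{5}$$

**Step 3: Returning or shrinking.** Let $C=A\cap\{\varphi>\zeta\}$. By Eq. (5),
$$\Pr[x\in C,\ y(x)=-1]\le\frac{\mathbb E[B\mathbf 1_C]}\sigma\le\frac2{\Gamma\zeta\sigma}=\xi.$$
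Estimate $\Pr[C]$ within $\zeta$, and return $C$ if the estimate is at least $2\zeta$.

Otherwise $\Pr[C]<3\zeta$. Then $\mathbb E[\mathbf 1_Ag\varphi_+]\le2\zeta+6\zeta$, so $\mathbb E[\mathbf 1_Ag\varphi_-]\le-15\zeta$. For $1\le l\le1/\zeta$, let $A_l=A\cap\{\varphi\le-l\zeta\}$. The function $\zeta\sum_l\mathbf 1_{A_l}$ is within $\zeta$ of $\mathbf 1_A\varphi_-$, and its coefficients sum to at most $1$. Hence some $l$ has $\mathbb E[g\mathbf 1_{A_l}]\le-13\zeta$.

Estimates within $\zeta$ find an $l$ with $\mathbb E[g\mathbf 1_{A_l}]\le-11\zeta$. Replace $A$ by $A\setminus A_l$ and repeat. Each repetition raises $\mathbb E[g\mathbf 1_A]\in[-2,2]$ by at least $11\zeta$, so there are fewer than $1/\zeta$ repetitions.

All stored matrices and vectors are rational with polynomial bit length. Square roots in queries can be approximated within the tolerance, and comparisons involving $\varphi$ can be decided exactly by squaring. □

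## B The Proof of Theorem 2

The choice of $\Lambda$ gives $|\psi_j|\le1$. Let $S\subseteq Y\in\mathcal F$ and $j\notin S$.

If $j\in Y$, then $T_Y(j)=0$, so $\bar\psi_j(S,Y)\ge0$. If $j\notin Y$, regularity gives $T_Y(j)\ge T_S(j)$. When $S\notin\mathcal F$ we have $S\ne Y$, so it gives $T_Y(j)\ge T_S(j)+\sigma$. In both cases $\bar\psi_j(S,Y)\le0$. Thus each $\psi_j$ is a probe.

Next, for $S\subseteq Y\in\mathcal F$,
$$\mathbb E_{a\sim\alpha_S}\ell(a,Y)\le V+\Lambda\sum_j\bar\psi_j(S,Y).$$
For $S\in\mathcal F$ this is Eq. (2). For $S\notin\mathcal F$, both $T_S$ and $T_Y$ have total mass $1$ outside $S$, so the last term equals $K-|S|\ge1$.

If $S\not\subseteq Y$, the inequality holds after adding $1+\Lambda K$ to its right side. Taking expectations and applying Theorem 1 gives
$$R(f)\le V+\Lambda K\tau+(1+\Lambda K)\xi\le V+\varepsilon.\qquad\square$$

## C The Proof of Theorem 3

Let $S$ and $\mu$ attain Eq. (1). Write $Y_1,\dots,Y_J$ for the support of $\mu$, with masses $\mu_i$.

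**Construction.** For large $n$, put $q=2^{\lfloor n/2\rfloor}$ and $t=\lceil\sqrt n\log n\rceil$. Let $U$ be uniform on $\{0,\dots,q-1\}^{4n}$. A *secret* $\theta\in\{0,1\}^{4n}$ consists of $n$ blocks, each equal to $1100$ or $0011$. Define
$$v_\theta(x)=\theta\cdot x-nq,\qquad G_i=\{kq+i:|k|\le t\}\cup\{kq:|k|>t\},$$
and $p_{\theta,i}(x)=q\,\mathbf 1[v_\theta(x)\in G_i]$.

Draw $x$ with density $Z_\theta^{-1}\sum_i\mu_ip_{\theta,i}$ relative to $U$, where $Z_\theta$ normalizes. Set $Y(x)=Y_i$ if $v_\theta(x)=kq+i$ with $|k|\le t$. On the rest of the support, called the *tail*, set $Y(x)=S$. Because $\mu$ imitates $S$, the joint density of $(x,o)$ is everywhere
$$Z_\theta^{-1}\sum_i\mu_i\,p_{\theta,i}(x)\,T_{Y_i}(o).\tag{6}$$

As $v_\theta$ increases through its support, each label changes at most $D=J(2t+1)+1$ times. It is therefore the sign of a polynomial of degree at most $D$ in $x$. Give the learner all monomials of degree at most $D$ as features. Assumption 1 then holds with $\log d=O(\sqrt n\log^2n)$ and $b=O(nD)$.

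**Near-orthogonality.** Let $X,X'$ be independent and uniform on $\{0,\dots,q-1\}$. For every integer $c$,
$$\big|\,q\Pr[c+X+X'\in G_i]-1\,\big|\le J/q.\tag{7}$$
Indeed, given $X'$, the sum is uniform on $q$ consecutive integers. These contain exactly one point of $G_i$ unless $(c+X')\bmod q\in\{1,\dots,J\}$. In that case they contain at most two.

In particular, $|Z_\theta-1|\le J/q$. Fix $i$ and put $F_\theta=p_{\theta,i}-1$, so $\mathbb E_UF_\theta^2\le3q$. For $\theta\ne\theta'$, condition on all coordinates outside a block where they differ. The functions $F_\theta$ and $F_{\theta'}$ then depend on disjoint pairs of coordinates. Eq. (7) gives $|\mathbb E_UF_\theta F_{\theta'}|\le J^2/q^2$.

We now use the counting argument of Blum *et al.* [1994]. Let $|\chi|\le1$ and $\eta=2^{-n/8}$. Suppose $N$ secrets have $|\mathbb E_U\chi F_\theta|>\eta$. Summing these $F_\theta$ with suitable signs and applying Cauchy–Schwarz gives
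$$N^2\eta^2\le3qN+N^2J^2/q^2.$$
So $N\le6q/\eta^2$, which is at most a fraction $6\cdot2^{-n/4}$ of the $2^n$ secrets.

**The tail is light.** Write $v_\theta=v'+X$, where $X$ is one selected coordinate. Given $v'$, exactly one value of $X$ makes $v_\theta$ a multiple of $q$. That multiple lies in the tail only if $|v'|\ge tq$. Since $|\mathbb E_Uv'|\le q$, Hoeffding's inequality bounds the mass of the tail by
$$Z_\theta^{-1}\Pr\nolimits_U[|v'|\ge tq]\le2Z_\theta^{-1}e^{-(t-1)^2/n}=o(1).$$

**The adversary.** Consider a learner with at most $2^{n/8}$ queries of tolerance at least $2\eta$, and fix its random coins. Answer each query $\chi(x,o)$ by its mean under $U\times T_S$. The queries and the output $f$ then do not depend on $\theta$.

Apply the counting bound to $\sum_oT_{Y_i}(o)\chi(x,o)$ for each query and each $i$. Apply it also to each $\chi_i(x)=\mathbb E\,\ell(f(x),Y_i)$, where the expectation is over the randomness of $f$. All but an $O(2^{-n/8})$ fraction of secrets avoid every exceptional set.

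For those secrets, Eq. (6) shows that each answer is within $\eta+O(1/q)\le2\eta$ of the truth. Moreover,
$$R(f)\ge Z_\theta^{-1}\sum_i\mu_i\mathbb E_U[p_{\theta,i}\chi_i]-\Pr[\text{tail}]\ge\mathbb E_U\sum_i\mu_i\chi_i-o(1)\ge V-o(1).$$
Averaging over the coins yields a secret on which the learner fails with probability $1-o(1)$. Finally, every large $d$ accommodates some $n\ge(\log d)^{2-o(1)}$, after padding with zero features. □

## D The Proof of Theorem 4

Keep $S,\mu,Y_1,\dots,Y_J$ from Appendix C, and put $\Delta=\sqrt\beta$. Let $L=1$ under (H1), and $L=\lceil\gamma\log n\rceil$ under (H2).

**The reduction.** To make one example, draw $i\sim\mu$ and $o\sim T_{Y_i}$. Take challenge samples $z_1,\dots,z_L$ and independent $\rho_l$ uniform on $[1,2]$. Set
$$x_l=\rho_lz_l+i\Delta e_1\qquad(1\le l\le L).$$
Round the coordinates to accuracy $\beta$. Give the learner all their monomials of degree at most $2JL$, together with $o$.

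Run the learner within its time bound. Then use fresh examples to estimate
$$\Theta=\mathbb E\big[\ell(f(x),Y_{i'})-\ell(f(x),Y_i)\big],$$
where $i'\sim\mu$ is independent. For a Gaussian challenge, removing the shifts changes the law by $O(L\Delta)$ in total variation and makes $x$ independent of $i$. So $|\Theta|=O(L\Delta)$.

**The challenge $H_w$.** With probability $1-o(1)$, we have $|w\cdot e_1|\ge1/n$. Apart from an event of probability $e^{-\Omega(n)}$ per sample, which we discard, $\|z_l\|\le n$ and one of the following holds:

- the sample is *central*: $k=0$ and $|t|\le n\beta$;
- the sample is *outer*: $k\ne0$ and $|t|\ge1/\gamma$.

A sample is central with probability at least $1/(3\gamma)$. Let $p$ be the probability that an example contains a central sample.

For fixed $t\ne0$, translating $\rho(tw+z_\perp)$ by a vector $h$ changes its law by $O(\sqrt n\,\|h\|(1+1/|t|))$ in total variation. Indeed, the components along $w$ are uniform on intervals of length $|t|$ that are offset by at most $\|h\|$. Given a common value of that component, the remaining components are spherical Gaussians. Their means differ by at most $\|h\|$, and their standard deviations lie in $[1,2]$ and differ by at most $\|h\|/|t|$.

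Define an *ideal* example by omitting the shifts when all $L$ samples are outer. Its distance from a real example is
$$O(L\sqrt n\,\gamma\Delta)+Le^{-\Omega(n)}.\tag{8}$$
Give it the label set $Y_i$ if some sample is central, and $S$ otherwise. In the latter case $x$ is independent of $i$, so $o$ has law $\sum_i\mu_iT_{Y_i}=T_S$, as required.

**The ideal labels are linear.** Put $v_l=w\cdot x_l/(\Delta\,w\cdot e_1)$. A central sample has $|v_l-i|=O(n^2\Delta)\le1/4$. An outer sample has $|v_l|\ge1/(2\gamma\Delta)$.

For each label $j$, choose a polynomial $P_j$ of degree less than $J$, with half-integer roots, such that $P_j(i)>0$ exactly when $j\in Y_i$. There is a constant $c>0$ such that $P_j(v_l)/v_l^{2J}$ has the sign of $P_j(i)$ and magnitude at least $c$ on central samples. On outer samples its magnitude is $O(\gamma\Delta)\le c/(4L)$. Hence
$$\sum_{l=1}^L\frac{P_j(v_l)}{v_l^{2J}}+\frac c2\big(2\cdot\mathbf 1[j\in S]-1\big)$$
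is positive exactly when $j$ is relevant. Multiplying by $\prod_lv_l^{2J}>0$ gives a polynomial of degree at most $2JL$. So Assumption 1 holds.

**Distinguishing.** Ideal examples without a central sample contribute zero to $\Theta$. On the others, the first term contributes at least $pV$ and the second at most $R(f)$. Thus $\Theta\ge pV-R(f)$.

Under (H1), request risk $V/(6\gamma)$. Then $\Theta\ge V/(6\gamma)$. The reduction uses $\mathrm{poly}(n,\log(1/\beta))$ time and examples. Taking $\beta=n^{-C}$ for a large constant $C$ makes the total error from Eq. (8) equal to $o(1)$.

Under (H2), $p=1-o(1)$, so risk $V-\varepsilon$ gives $\Theta\ge\varepsilon-o(1)$. The reduction uses $2^{O(n^{1/10}\log^2n)}$ time and examples, and the total error is again $o(1)$.

In both cases, estimating $\Theta$ distinguishes the two challenges with constant advantage. □

## E The Proofs of Corollaries 1–3

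**Corollary 1.** Use the subset 0-1 loss. The convex set $\Pi(S)$ contains the point mass $\delta_S$. So $V=0$ exactly when $\Pi(S)=\{\delta_S\}$ for every $S\in\mathcal F$, which is the stated condition. Apply Theorems 2–4.

Every $\mu\in\Pi(S)$ is supported on supersets of $S$, because $j\in S\setminus Y$ implies $T_Y(j)>0=T_S(j)$. This proves the remark about families without containments. □

**Corollary 2.** For the upper bounds, let $S\subseteq Y$ both belong to $\mathcal F$. The following decoders satisfy Eq. (2) with $c_S=0$ and the values in Table 1.

- *Ranking criteria.* Place $S$ first and order the other labels at random. The one error is $0$. The expected ranking loss is $(|Y|-|S|)/(2|Y|)\le(s-r)/(2s)$. The expected number of labels after the last relevant one is $(K-|Y|)/(|Y|-|S|+1)\ge(K-s)/(s-r+1)$.
- *Hamming loss.* If $s-r\le(K-r)/2$, predict $S$. Otherwise add each remaining label to $S$ with probability $1/2$.
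- *Subset loss.* Predict a uniformly random member of $\mathcal F$ containing $S$. There are at most $\sum_{i=0}^{s-r}\binom{K-r}i$ of them.

These decoders are efficient, and we may take $\Lambda=2K^2$.

For the lower bounds, fix $S$ with $|S|=r$. Any distribution on its supersets in $\mathcal F$ that is invariant under permutations of $\mathcal Y\setminus S$ makes $\bar y$ uniform outside $S$. It therefore imitates $S$. We choose it as follows.

- *Ranking loss and coverage.* Take $Y$ uniform among supersets of size $s$. For any ranking, half of the pairs in $(Y\setminus S)\times(\mathcal Y\setminus Y)$ are misordered in expectation. At most $(K-s)/(s-r+1)$ labels follow the last relevant one in expectation.
- *Hamming loss.* Mix $S$ with that distribution so that each label outside $S$ is relevant with probability $\min\{\frac{s-r}{K-r},\frac12\}$.
- *Subset loss.* Take $Y$ uniform among all supersets of $S$ in $\mathcal F$.

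With $m$ distinct complementary labels, symmetry shows that the same distributions imitate $S$, so Theorem 3 gives the same lower bounds. Keeping one of the $m$ labels at random gives the same upper bounds. □

**Corollary 3.** Let $o=(\bar y,\bar y')$. For $j\notin S$, put
$$\psi_j(S,o)=\tfrac12\big(T_S(j)-\mathbf 1[\bar y=j]\big)\big(1+T_S(j)-\mathbf 1[\bar y'=j]\big).$$
Write $\delta_j=T_S(j)-T_Y(j)$. Independence gives $\bar\psi_j=\delta_j(1+\delta_j)/2$. Since $1+\delta_j\ge0$, Assumption 2 makes $\psi_j$ a probe.

For $S\subseteq Y$ we have $\sum_{j\notin S}\delta_j=0$. Hence
$$\sum_j\bar\psi_j(S,Y)=\tfrac12\|T_S-T_Y\|^2\ge\tfrac{\sigma^2}2\,\mathbf 1[S\ne Y].$$
Theorem 1 now gives $\Pr[S(x)\ne Y(x)]\le\xi+2K(\tau+\xi)/\sigma^2$. Take $\tau=\xi=\varepsilon\sigma^2/(5K)$ and predict $S(x)$. □
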